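# A Sharp Speed–Overshoot Trade-off for Size-Independent Linear Distributed LMS Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how large the mean error of one sensor can become before a distributed least-mean square (LMS) algorithm converges on temporally independent data. For the D-LMS algorithm of Mateos, Schizas and Giannakis, with a fixed consensus gain and a small common step-size $\mu$, we construct degree-three networks of $J$ sensors on which the local stability condition holds, yet one sensor's mean error is amplified by a factor of order $J^{1/2-O(\sqrt\mu)}$. We then determine what it costs to reduce this overshoot. Consider linear algorithms whose coefficients are common to all sensors and may depend on time and on a gap bound $\gamma$, but not otherwise on the network or its size. Require convergence in the mean to the global Wiener solution, with overshoot $O(J^\alpha)$, for all symmetric positive semidefinite stochastic weight matrices of spectral gap at least $\gamma$. For each $0<\alpha<1/2$, the best exponential rate is $\Theta(\gamma^\nu)$ as $\gamma\to0$, where $\nu=\pi/(2\pi-2\arcsin(1-2\alpha))$.**

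## I. INTRODUCTION

In an ad hoc wireless sensor network, every sensor acts on its own running estimate. A guarantee on the network-average error is therefore of limited use if one sensor can be far off while the others converge. The issue is most pressing when an algorithm is tuned once and then deployed on networks of unknown size.

The D-LMS algorithm [8] couples local LMS filters through a proportional-integral (PI) consensus regulator. It converges in the mean under a condition that each sensor can check locally. Its steady-state behavior was studied in [9], and stability and steady-state limitations of related primal-dual schemes were found in [15]. As for speed, the best rate for consensus over networks with spectral gap $\gamma$ has order $\sqrt\gamma$ [13], [14], while plain averaging gives order $\gamma$. Further limits on speed are known for single-state iterations [11] and for local probabilistic evolutions [2]. The transients of accelerated methods have been analyzed in the Euclidean norm [10]. Closest to our question, [1] shows that an initial load proportional to $\sqrt{J/\gamma}$ prevents negative loads in second-order diffusion. To our knowledge, the best rate compatible with a prescribed worst-node overshoot $J^\alpha$ has not been determined before.

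We determine it for linear algorithms designed independently of the network size (Section II). We first show that D-LMS can concentrate a network-wide error on one sensor, nearly saturating a bound of $2\sqrt J$ on the amplification (Section III). We next prove that overshoot $O(J^\alpha)$ limits the rate to $O(\gamma^\nu)$, which is polynomially below $\sqrt\gamma$ for every $0<\alpha<1/2$ (Section IV). A PI-type algorithm attains this limit, which also shows how far D-LMS can be improved at its own order of speed (Section V). Section VI lists what remains open.

*Notation:* Vectors $\mathbf v_j\in\mathbb R^p$ held by the sensors are stacked into $\mathbf v$, on which a $J\times J$ matrix acts through its Kronecker product with $\mathbf I_p$. The Euclidean norm is $\|\cdot\|$, and $\|\mathbf v\|_q:=(\sum_j\|\mathbf v_j\|^q)^{1/q}$. Matrix norms are the induced ones. The all-ones vector is $\mathbf 1$, and $\mathbf\Pi:=\mathbf 1\mathbf 1^T/J$. Constants $c,C>0$ may change from line to line.

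## II. PRELIMINARIES AND PROBLEM STATEMENT

At time $t$, sensor $j$ acquires a regressor $\mathbf h_j(t)\in\mathbb R^p$ and a scalar $x_j(t)$. We assume the following.

- **(As1)** The network data are independent and identically distributed across time, with finite second moments.
- **(As2)** The covariances $\mathbf K_j:=E[\mathbf h_j\mathbf h_j^T]$ satisfy $\chi^{-1}\mathbf I\preceq\mathbf K_j\preceq\chi\mathbf I$ for a given $\chi\ge1$.

The local and global Wiener solutions are
$$\boldsymbol\theta_j:=\mathbf K_j^{-1}E[\mathbf h_jx_j],\qquad \mathbf s_0:=\Big(\sum_j\mathbf K_j\Big)^{-1}\sum_j\mathbf K_j\boldsymbol\theta_j. \tag{1}$$
The vector $\mathbf s_0$ solves the estimation problem [8, (1)]. With $\theta_{\max}:=\max_j\|\boldsymbol\theta_j\|$, it satisfies $\|\mathbf s_0\|\le\chi^2\theta_{\max}$. In the *linear model* of [8, Sec. IV], every $\boldsymbol\theta_j$ equals $\mathbf s_0$. The mean error of the estimate $\mathbf s_j(t)$ is $\mathbf m_j(t):=E[\mathbf s_j(t)]-\mathbf s_0$.

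Let $\mathcal N_j$ be the neighborhood of sensor $j$, including $j$, and let $\mathcal B_j\neq\emptyset$ be the bridge sensors in it. We take D-LMS with zero initial conditions, common parameters $\mu,\varepsilon$, and penalties $c_j=1/|\mathcal B_j|$, as in [8, Sec. V]. With consensus gain $a:=\mu\varepsilon^2$, equations (12)–(13) of [8] read
$$\mathbf s(t+1)=\mathbf s(t)+2\mu\,\mathbf g(t+1)-a\mathbf L\mathbf s(t)-a\mathbf L\sum_{n=0}^t\mathbf s(n). \tag{2}$$
Here $\mathbf g_j(t+1):=\mathbf h_j(t+1)[x_j(t+1)-\mathbf h_j^T(t+1)\mathbf s_j(t)]$ is the *LMS correction* at $\mathbf s_j(t)$, and $\mathbf L:=\mathbf I-\mathbf P$ with
$$[\mathbf P]_{ji}:=\frac1{|\mathcal B_j||\mathcal B_i|}\sum_{b\in\mathcal B_j\cap\mathcal B_i}\Big(\sum_{l\in\mathcal N_b}|\mathcal B_l|^{-1}\Big)^{-1}. \tag{3}$$
Independent zero-mean reception noise leaves the means unchanged. The local condition in [8, Proposition 1] becomes
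$$a+2\mu\|\mathbf K_j\|<1\quad\text{for all }j. \tag{4}$$

The matrix (3) is symmetric, positive semidefinite and entrywise nonnegative, with unit row sums. Let $\mathcal P_\gamma$ comprise *all* matrices with these properties, of every size $J\ge2$, whose second largest eigenvalue is at most $1-\gamma$.

**Definition 1:** In a *size-independent linear algorithm*, each sensor stores vectors in $\mathbb R^p$, initially zero, one of which is its estimate. At each time $t\ge1$ the sensors may:

1. evaluate LMS corrections at vectors stored before time $t$;
2. perform one communication round, which returns $\mathbf P\mathbf v$ for any finite number of stored vectors $\mathbf v$;
3. store real linear combinations of the available vectors, before or after that round.

The operations and coefficients are deterministic and common to all sensors. They may depend on $t$ and on design constants such as $\gamma$ and $\chi$, but not on $J$, $\mathbf P$ or the data distribution.

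Recursion (2), diffusion LMS, exact diffusion [16], and their momentum or Chebyshev variants all have this form when tuned without reference to $J$. Memory is unrestricted.

**Definition 2:** Such an algorithm has *rate* $r>0$ if $\|\mathbf m(t)\|=O(e^{-rt})$ for every $\mathbf P\in\mathcal P_\gamma$ and all data obeying (As1)–(As2). The implied constant may depend on the instance. It has *overshoot exponent* $\alpha$ if there is a single constant $C_0$ such that, on all these instances,
$$\|\mathbf m_j(t)\|\le C_0J^\alpha\theta_{\max}\quad\text{for all }j,t. \tag{5}$$

We seek the largest rate compatible with a given $\alpha\in(0,1/2)$. The answer involves
$$\phi:=\arcsin(1-2\alpha),\qquad \nu:=\frac{\pi}{2(\pi-\phi)}\in(1/2,1). \tag{6}$$

**Remark 1:** Independence of $J$ is an essential restriction. Sensors that know $J$ could hide the transient of an accelerated iteration by freezing their outputs for order $\gamma^{-1/2}\log J$ rounds. Nonlinear operations such as clipping, and schemes built on a spanning tree, also lie outside Definition 1.

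## III. OVERSHOOT OF THE D-LMS ALGORITHM

Under the linear model and (4), sensors that do not communicate satisfy $\|\mathbf m_j(t)\|\le\|\mathbf s_0\|$ at all times. D-LMS behaves differently because its integral term makes (2) a lightly damped wave equation. On a slowly branching tree, a wave gains amplitude as it travels toward the root.

**Proposition 1:** *Consider D-LMS (2)–(3) under (As1) and the linear model.*

*(a) If (4) holds, then $\|\mathbf m_j(t)\|\le2\sqrt J\,\|\mathbf s_0\|$ for every network, bridge set, $j$ and $t$.*

*(b) For each $a\in(0,1)$ there are $\mu_0,C>0$ with the following property. Given $0<\mu\le\mu_0$ and $\eta\in(0,1)$, there are $c>0$ and arbitrarily large connected 3-regular networks, with all sensors as bridges and $\mathbf K_j=k_j\mathbf I$, $|k_j-1|\le\eta$, on which (4) holds and*
$$\sup_{j,t}\|\mathbf m_j(t)\|\ge c\,J^{1/2-C\sqrt\mu}\,\|\mathbf s_0\|.$$

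*Proof:* (a) Put $\mathbf y(t):=\sum_{n=0}^t\mathbf m(n)$, $\mathbf y(-1):=\mathbf 0$ and $\mathbf D:=2\mu\,\mathrm{bdiag}(\mathbf K_j)+a\mathbf L$. Taking expectations in (2) gives
$$\mathbf m(t+1)-\mathbf m(t)=-\mathbf D\mathbf m(t)-a\mathbf L\mathbf y(t). \tag{7}$$
Define
$$\mathcal E(t):=\mathbf m^T(t)(\mathbf I-\mathbf D/2)\mathbf m(t)+a\,\mathbf y^T(t)\mathbf L\mathbf y(t-1).$$
Take the inner product of (7) with $\mathbf v:=\mathbf m(t+1)+\mathbf m(t)=\mathbf y(t+1)-\mathbf y(t-1)$. This gives $\mathcal E(t+1)-\mathcal E(t)=-\mathbf v^T\mathbf D\mathbf v/2\le0$.

Since $\mathbf 0\preceq\mathbf L\preceq\mathbf I$, polarization gives $\mathbf y^T(t)\mathbf L\mathbf y(t-1)\ge-\|\mathbf m(t)\|^2/4$. Also, (4) implies $\mu\|\mathbf K_j\|+3a/4<3/4$. Hence
$$\|\mathbf m(t)\|^2/4\le\mathcal E(t)\le\mathcal E(0)\le J\|\mathbf s_0\|^2.$$

(b) Write $\kappa:=2\mu$, and take $\mu_0<(1-a)/4$ so that (4) holds.

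*Step 1: the overshoot controls a resolvent.* Fix a network, and let $k_j=1+xd_j$ with $|x|\le\eta$ and $\mathbf d\in[-1,1]^J$. Then $\mathbf m_j(t)=-u_j(t)\mathbf s_0$, where $\mathbf u(t)\in\mathbb R^J$ obeys the scalar version of (7) and $\mathbf u(0)=\mathbf 1$. Let $M$ be the supremum of $\|\mathbf u(t)\|_\infty$ over $x,\mathbf d,t$. It is finite by (a).

Each $u_j(t)$ is a polynomial in $x$ of degree at most $t$, and equals $(1-\kappa)^t$ at $x=0$. By Bernstein's inequality for derivatives, $\mathbf w(t):=\partial_x\mathbf u(t)|_{x=0}$ satisfies $\|\mathbf w(t)\|_\infty\le tM/\eta$. Moreover $\mathbf w(0)=\mathbf 0$ and
$$\mathbf w(t+1)=(1-\kappa)\mathbf w(t)-a\mathbf L\mathbf w(t)-a\mathbf L\sum_{n\le t}\mathbf w(n)-\kappa(1-\kappa)^t\mathbf d.$$
Multiply by $z^{-t}$ and sum, with $z:=1+i\sqrt\kappa$. The series converge because $|z|>1$, and
$$(\mathbf L-\lambda_*\mathbf I)\sum_{t\ge0}\mathbf w(t)z^{-t}=-\frac{\kappa z(z-1)}{a(2z-1)(z-1+\kappa)}\,\mathbf d,$$
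where
$$\lambda_*:=-\frac{(z-1)(z-1+\kappa)}{a(2z-1)}=\frac\kappa a\cdot\frac{1-i\sqrt\kappa}{1+2i\sqrt\kappa}\notin\mathbb R. \tag{8}$$
As $\mathbf d$ is arbitrary, splitting a complex vector into real and imaginary parts yields
$$M\ge c(\mu,a,\eta)\,\|(\mathbf L-\lambda_*\mathbf I)^{-1}\|_\infty. \tag{9}$$

*Step 2: the network.* From here on, $O(\cdot)$ and $C$ depend only on $a$. Since $1-\cos^4(\omega/2)=\omega^2/2+O(\omega^4)$, the equation $1-\cos^4(\omega/2)=\lambda_*$ has a solution $\omega=\omega_0(1+O(\sqrt\kappa))$, where $\omega_0:=\sqrt{2\kappa/a}$. Set $\ell:=\lceil\pi/(2\omega_0)\rceil$, so that $\ell\omega=\pi/2+O(\sqrt\kappa)$.

Take a complete binary tree of depth $n$, and replace each edge by a path of $\ell$ edges. Make two copies. Join every vertex of degree one or two to its twin in the other copy, and join the leaves in sibling pairs. The resulting graph is connected and 3-regular, with $J\le4\ell\,2^n$. If $\mathbf\Delta$ is its Laplacian, then (3) gives $\mathbf P=(\mathbf I-\mathbf\Delta/4)^2$.

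*Step 3: an approximate eigenvector.* Let $\xi:=2-2\cos\omega$. For $0\le k<n$ and $0\le y\le\ell$, let $\mathbf f$ take the value $A_k\cos\omega y+B_k\sin\omega y$ at depth $k\ell+y$ in both copies. Here $(A_0,B_0):=(1,0)$ and
$$\begin{aligned}A_{k+1}&:=A_k\cos\omega\ell+B_k\sin\omega\ell,\\ 2B_{k+1}&:=-A_k\sin\omega\ell+B_k\cos\omega\ell+A_{k+1}\tan(\omega/2).\end{aligned}$$
The first equation makes $\mathbf f$ well defined. The second is the equation $\mathbf\Delta\mathbf f=\xi\mathbf f$ at a branching vertex. That equation also holds at the roots and inside the paths, so it can fail only at the leaves.

The map $(A_k,B_k)\mapsto(A_{k+1},B_{k+1})$ is within $O(\sqrt\kappa)$ of $(A,B)\mapsto(B,-A/2)$. The latter multiplies the norm $(|A|^2+2|B|^2)^{1/2}$ by $2^{-1/2}$. Therefore
$$\|(\mathbf\Delta-\xi\mathbf I)\mathbf f\|_\infty\le C\,2^{-n(1/2-C\sqrt\mu)}.$$
Since $1-\xi/4=\cos^2(\omega/2)$, we have
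$$\mathbf L-\lambda_*\mathbf I=\tfrac14\big[(2-\xi/4)\mathbf I-\mathbf\Delta/4\big](\mathbf\Delta-\xi\mathbf I).$$
Thus $\|(\mathbf L-\lambda_*\mathbf I)\mathbf f\|_\infty$ obeys a bound of the same form, while $\|\mathbf f\|_\infty\ge1$. Now (9) and $2^n\ge J/(4\ell)$ prove (b). □

Part (b) uses the model and initialization of [8], with arbitrarily small differences between sensors. By Jensen's inequality, the mean-square deviation of one sensor reaches at least order $J^{1-O(\sqrt\mu)}\|\mathbf s_0\|^2$. The total initial deviation of the whole network is $J\|\mathbf s_0\|^2$.

## IV. A LIMIT FOR ALL SIZE-INDEPENDENT LINEAR ALGORITHMS

This section uses only data with $\mathbf K_j=\mathbf I$ and arbitrary $\boldsymbol\theta_j$. The LMS correction at a stored vector $\mathbf v_j$ then has mean $\boldsymbol\theta_j-E[\mathbf v_j]$. By induction, any algorithm in Definition 1 satisfies
$$E[\mathbf s(t)]=f_t(\mathbf L)\boldsymbol\theta,$$
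where $f_t$ is a real polynomial of degree at most $t$ that does not depend on the network. Overshoot exponent $\alpha$ implies
$$\|f_t(\mathbf L)\|_\infty\le(C_0+1)J^\alpha\quad\text{for all }t\text{ and all }\mathbf P\in\mathcal P_\gamma. \tag{10}$$

### A. Network Construction

Although every $\mathbf L$ has real spectrum, (10) forces stability at complex arguments. The principle that exponential volume growth leads to such constraints is classical for $L^q$ multipliers [4], and $\phi$ is the critical angle of the $L^{1/\alpha}$ functional calculus [3]. Here we must extract the constraint from finite networks with a spectral gap, under a bound that grows with their size.

**Lemma 1:** *Suppose that (10) holds with $0<\alpha<1/2$. If $\lambda=\rho e^{i\psi}$ satisfies*
$$2\gamma\le\rho<\alpha(1-|\psi|/\phi), \tag{11}$$
*then $\sup_t|f_t(\lambda)|<\infty$.*

*Proof: Step 1: parameters.* By conjugation, assume $\psi\ge0$. We have $\cos^2\phi=4\alpha(1-\alpha)\ge2\alpha$ and $\sin\phi-\sin\psi\ge(\phi-\psi)\cos\phi$. Hence
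$$\frac{2\rho}{\cos\psi}<\Big(1-\frac\psi\phi\Big)\cos\phi\le1-\frac{\sin\psi}{\sin\phi}\le1-\frac{\sin^2\psi}{\sin^2\phi}.$$
We can therefore define $\beta>0$ by $\tanh^2\beta=2\rho/\cos\psi$, and it satisfies $\sin\psi\cosh\beta<\sin\phi$.

Define $b\ge0$ by $\sinh b=\sin\psi\sinh\beta$. Define $x\in(0,\pi/2)$ by $\sin x=\tanh\beta\cos\psi$, so that $\cos x=\cosh b/\cosh\beta$. Comparing real and imaginary parts shows that
$$1-2\lambda=\cos(x+ib)/\cosh\beta. \tag{12}$$
Also $b\le\sinh b\le\beta\sin\psi\cosh\beta<\beta\sin\phi$. Fix $\beta'\in(0,\beta)$ with $b<\beta'\sin\phi$, and then fix $N\ge1$ with $\sqrt{1+1/N}\cosh\beta'<\cosh\beta$.

*Step 2: the networks.* For $n\ge2$, form layers $y=1,\dots,n-1$ containing $N_y:=\lceil Ne^{2\beta'y}\rceil$ sensors, and make two copies. Let $\mathbf W_0$ have the entry $(2\cosh\beta\sqrt{N_yN_{y+1}})^{-1}$ between each sensor of layer $y$ and each sensor of layer $y+1$ in the same copy. All its other entries are zero.

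The row sums of $\mathbf W_0$ are at most $\sqrt{1+1/N}\cosh\beta'/\cosh\beta<1$. Thus $\mathbf u:=\mathbf 1-\mathbf W_0\mathbf 1$ is positive. Set
$$\mathbf W:=\mathbf W_0+\frac{\mathbf u\mathbf u^T}{\mathbf 1^T\mathbf u},\qquad \mathbf P:=\frac{\mathbf I+\mathbf W}2.$$
The matrix $\mathbf W$ is symmetric and stochastic, so $\mathbf P$ is also positive semidefinite.

On the normalized layer indicators of either copy, $\mathbf W_0$ acts as the tridiagonal matrix $\mathbf T$ of order $n-1$ with zero diagonal and off-diagonal entries $1/(2\cosh\beta)$. It vanishes on the orthogonal complement of all these indicators. Hence $\|\mathbf W_0\|_2\le1/\cosh\beta$. By rank-one interlacing, the gap of $\mathbf P$ is at least
$$\tfrac12(1-1/\cosh\beta)\ge\tfrac14\tanh^2\beta\ge\rho/2\ge\gamma.$$
So $\mathbf P\in\mathcal P_\gamma$.

*Step 3: the test data.* Let $F(w):=f_t((1-w)/2)$, so that $f_t(\mathbf L)=F(\mathbf W)$. Let $\boldsymbol\theta$ equal $1$ on the last layer of the first copy, $-1$ on the last layer of the second, and $0$ elsewhere.

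Vectors that change sign when the copies are swapped are orthogonal to $\mathbf u$. They form an invariant subspace on which $\mathbf W=\mathbf W_0$. On the first layer of the first copy, $F(\mathbf W)\boldsymbol\theta$ therefore equals $\sqrt{N_{n-1}/N_1}\,[F(\mathbf T)]_{1,n-1}$. Since $J\le Ce^{2\beta'n}$, (10) gives
$$\big|[F(\mathbf T)]_{1,n-1}\big|\le Ce^{-n\beta'\sin\phi}. \tag{13}$$
Here and in Step 4, $C$ is independent of $n$ and $t$.

*Step 4: removing the reflections.* Expand
$$G(\vartheta):=F(\cos\vartheta/\cosh\beta)\sin^2\vartheta=\sum_{k\ge0}G_k\cos k\vartheta,$$
which is a finite sum. The eigenvalues of $\mathbf T$ are $\cos(k\pi/n)/\cosh\beta$, $1\le k<n$, with eigenvector entries $\sqrt{2/n}\sin(yk\pi/n)$. As $G$ is even and $G(0)=G(\pi)=0$,
$$[F(\mathbf T)]_{1,n-1}=-\frac1n\sum_{k=0}^{2n-1}(-1)^kG(k\pi/n)=-2S_n,\qquad S_n:=\sum_{l\ \mathrm{odd}}G_{ln}.$$
Möbius inversion over the odd positive integers expresses $G_n$ as a combination of the $S_{ln}$ with coefficients in $\{0,\pm1\}$. By (13),
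$$|G_n|\le\sum_{l\ \mathrm{odd}}|S_{ln}|\le Ce^{-n\beta'\sin\phi},\qquad n\ge2.$$
The identities $G(0)=G(\pi)=0$ then bound $G_0$ and $G_1$. Since $b<\beta'\sin\phi$, it follows that $|G(x+ib)|\le\sum_n|G_n|e^{nb}\le C$. Finally, (12) gives $f_t(\lambda)=G(x+ib)/\sin^2(x+ib)$, and the denominator is a nonzero number independent of $t$. □

### B. Rate Analysis

Region (11) has a corner of half-angle $\phi$ at the origin, truncated at radius $2\gamma$. This corner limits how quickly polynomials can separate the eigenvalue $0$ from $[\gamma,1]$.

**Proposition 2:** *Let $0<\alpha<1/2$ and $0<\gamma\le\alpha/16$. If a size-independent linear algorithm has rate $r$ and overshoot exponent $\alpha$ on $\mathcal P_\gamma$, then*
$$r\le C(\gamma/\alpha)^\nu,$$
*where $C$ is an absolute constant. In particular, $C$ does not depend on $C_0$ in (5).*

*Proof:* Define $U(\lambda):=\limsup_{t\to\infty}t^{-1}\log|f_t(\lambda)|$. For each $\lambda\in[\gamma,1]$, there is a two-sensor matrix in $\mathcal P_\gamma$ whose $\mathbf L$ has eigenvalues $0$ and $\lambda$. The rate assumption thus gives $f_t(0)\to1$ and
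$$U(0)=0,\qquad U\le-r\ \text{ on }[\gamma,1]. \tag{14}$$
By (10), the same matrices show that the $f_t$ are uniformly bounded on $[\gamma,1]$. Bernstein's lemma on polynomial growth [12, Ch. 5] then bounds $t^{-1}\log|f_t|$ from above on compact sets, uniformly in $t$. This justifies both uses of the reverse Fatou lemma below.

Put $\tau:=1/\nu=2-2\phi/\pi\in(1,2)$ and
$$\Lambda(\zeta):=4\gamma-\frac\alpha{16}\,\frac{(1-\zeta)^\tau}\zeta,\qquad0<|\zeta|\le1.$$
For $0\le\omega\le2\pi$ we have $\Lambda(e^{i\omega})=4\gamma+\rho_0e^{i\psi_0}$, where $\psi_0=\phi(1-\omega/\pi)$ and
$$\rho_0=\frac\alpha{16}\Big(2\sin\frac\omega2\Big)^\tau\le\frac\alpha4\sin\frac\omega2\le\frac{\pi\alpha}8\Big(1-\frac{|\psi_0|}\phi\Big).$$
Write this point as $\rho e^{i\psi}$. Its real part is at least $4\gamma$. If $\rho_0\ge4\gamma$, then $\rho\le2\rho_0$ and $|\psi|\le|\psi_0|$. Otherwise $\rho<8\gamma\le\alpha/2$ and $|\psi|\le\phi/2$. In both cases (11) holds, so Lemma 1 gives $U(\Lambda(e^{i\omega}))\le0$.

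The function $\zeta^tf_t(\Lambda(\zeta))$ is analytic in the unit disc and continuous on its closure. Apply the Poisson inequality to the logarithm of its modulus, divide by $t$, and let $t\to\infty$. The result is
$$U(\Lambda(\zeta))\le\log(1/|\zeta|),\qquad0<|\zeta|<1. \tag{15}$$

Now let $|\lambda|\le2\gamma$. The curve $\Lambda(e^{i\omega})$ lies in the half-plane of real parts at least $4\gamma$, so it does not wind around $\lambda$. As $\Lambda$ has one simple pole, the argument principle gives a $\zeta$ in the disc with $\Lambda(\zeta)=\lambda$. Setting $s:=\log(1/|\zeta|)$ and using $\tau\le2$,
$$s^\tau\le\Big(2\sinh\frac s2\Big)^\tau\le\frac{(1-|\zeta|)^\tau}{|\zeta|}\le\frac{16}\alpha|\lambda-4\gamma|\le\frac{96\gamma}\alpha.$$
By (15), $U\le(96\gamma/\alpha)^\nu$ on $|\lambda|\le2\gamma$.

Finally, consider the disc $|\lambda|<2\gamma$ slit along $[\gamma,2\gamma]$. By scale invariance, the harmonic measure of the slit seen from $0$ is an absolute constant $\varpi>0$. The subharmonic function $\log|f_t|$ is at most its harmonic-measure average at $0$ [12, Ch. 4]. Dividing by $t$, passing to the limit and using (14),
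$$0=U(0)\le-\varpi r+(1-\varpi)(96\gamma/\alpha)^\nu.\qquad\square$$

## V. A MATCHING ALGORITHM

### A. Filter Construction

Set $q:=1/\alpha$. The $\ell^q$ norm dominates the worst-sensor error, and it is initially $O(J^\alpha\theta_{\max})$. It therefore suffices to design an algorithm that contracts in this norm. We use Faber polynomials, a standard tool for iterative solvers with complex spectra [5], and the following published facts.

- **(F1)** If $\mathbf P$ is symmetric and stochastic, then $\|e^{-z\mathbf L}\|_q\le1$ on $\mathbb C^J$ whenever $|\arg z|<\arccos|1-2/q|=\pi/2-\phi$. See [7, Corollary 3.2] and [3, Proposition 3].
- **(F2)** Let $\Omega\subset\mathbb C$ be compact and convex with nonempty interior. Let $\Phi$ map its exterior conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The degree-$n$ Faber polynomial $F_n$, which is the polynomial part of $\Phi^n$, satisfies $|F_n-\Phi^n|\le1$ outside $\Omega$ and on $\partial\Omega$ [6]. In particular, $|F_n|\le2$ on $\Omega$.

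**Lemma 2:** *For $\alpha\in(0,1/2)$ and $\gamma,\eta\in(0,1)$, there is a real polynomial $R$ with $R(0)=1$ and degree at most $C(\eta\alpha\gamma)^{-\nu}$, with $C$ absolute, such that*
$$\|R(\mathbf L)-\mathbf\Pi\|_q\le\eta\quad\text{for all }\mathbf P\in\mathcal P_\gamma.$$

*Proof: Step 1: a resolvent bound.* Let $\mathcal S:=\{\rho e^{i\psi}:0\le\rho\le2,\ |\psi|\le\phi\}$. Take $\|\mathbf v\|_q=1$ and a norm-one linear functional $v^*$ with $v^*(\mathbf v)=1$. By (F1), $\mathrm{Re}\,v^*(e^{-sz\mathbf L}\mathbf v)\le1$ for $s\ge0$ and $|\arg z|<\pi/2-\phi$. Differentiating at $s=0$ gives $\mathrm{Re}[z\,v^*(\mathbf L\mathbf v)]\ge0$. Together with $\|\mathbf L\|_q\le2$, this shows that $v^*(\mathbf L\mathbf v)\in\mathcal S$. Since $\|(\lambda\mathbf I-\mathbf L)\mathbf v\|_q\ge|\lambda-v^*(\mathbf L\mathbf v)|$,
$$\|(\lambda\mathbf I-\mathbf L)^{-1}\|_q\le1/\mathrm{dist}(\lambda,\mathcal S),\qquad\lambda\notin\mathcal S. \tag{16}$$

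*Step 2: the polynomial.* For $\delta\in(0,1]$, let $\Omega:=\{\lambda:\mathrm{dist}(\lambda,\mathcal S)\le\delta\}$. This convex set lies in $\{|\lambda|\le3,\ \mathrm{Re}\,\lambda\ge-\delta\}$.

Define $u(\lambda):=\mathrm{Re}\,(-\lambda)^\nu$ for $|\arg(-\lambda)|<\pi-\phi$, and $u:=0$ elsewhere. Because $\nu(\pi-\phi)=\pi/2$, this function is continuous, nonnegative and subharmonic. At angular distance $x$ from the sector it equals $|\lambda|^\nu\sin\nu x$, whereas $\mathrm{dist}(\lambda,\mathcal S)\ge|\lambda|\sin\min(x,\pi/2)$. Hence $u\le\mathrm{dist}(\cdot,\mathcal S)^\nu$, and so $u\le\delta^\nu$ on $\Omega$.

On $|\lambda|=9$ we have $u\le9$, and monotonicity of Green's functions gives $\log|\Phi|\ge\log3>1$. By the maximum principle, $\log|\Phi|\ge(u-\delta^\nu)/9$ between $\partial\Omega$ and that circle. Thus
$$\log|\Phi(-4\delta)|\ge(4^\nu-1)\delta^\nu/9\ge\delta^\nu/9.$$
For $n:=\lceil15\delta^{-\nu}\rceil$, (F2) yields $|F_n(-4\delta)|\ge e^{5/3}-1>4$. Define the polynomials
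$$V(\lambda):=\frac{1-F_n(\lambda)/F_n(-4\delta)}{\lambda+4\delta},\qquad R(\lambda):=\Big(\frac{V(\lambda)}{V(0)}\Big)^3.$$
They are real because $\Omega$ is symmetric about the real axis. On $\Omega$, the numerator of $V$ has modulus in $[1/2,3/2]$, and $|\lambda|\le|\lambda+4\delta|$. Therefore
$$|\lambda R(\lambda)|\le(12\delta)^3|\lambda+4\delta|^{-2},\qquad\lambda\in\Omega. \tag{17}$$

*Step 3: the operator bound.* The curve $\partial\Omega$ stays at distance at least $3\delta$ from $-4\delta$. By convexity, its length inside any disc of radius $\rho$ is at most $2\pi\rho$. Hence
$$\oint_{\partial\Omega}\frac{|d\lambda|}{|\lambda+4\delta|^2}\le\int_{3\delta}^\infty\frac2{\rho^3}\,2\pi\rho\,d\rho=\frac{4\pi}{3\delta}.$$
Cauchy's formula with (16) and (17) now gives $\|\mathbf LR(\mathbf L)\|_q\le1152\,\delta$.

We have $\|\mathbf P^l-\mathbf\Pi\|_2\le e^{-\gamma l}$ and $\|\mathbf P^l-\mathbf\Pi\|_\infty\le2$. Riesz–Thorin interpolation gives $\|\mathbf P^l-\mathbf\Pi\|_q\le2e^{-2\alpha\gamma l}$. So the pseudoinverse $\mathbf L^\dagger=\sum_{l\ge0}(\mathbf P^l-\mathbf\Pi)$ has $\|\mathbf L^\dagger\|_q\le2/(\alpha\gamma)$. Since $R(\mathbf L)-\mathbf\Pi=\mathbf L^\dagger\mathbf LR(\mathbf L)$, the choice $\delta:=\eta\alpha\gamma/2304$ proves the lemma. □

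### B. Algorithm and Mean Analysis

Let $\sigma:=\chi^{-2}$, and take $R$ from Lemma 2 with $\eta:=\sigma/16$. Divide time into blocks of $k:=\deg R$ iterations. The sensors keep estimates $\mathbf s[n]$ and integrator states $\mathbf y[n]$, both initially zero. At the start of block $n$ they compute the LMS corrections $\mathbf g[n]$ at $\mathbf s[n]$. They use the $k$ rounds of the block to carry out
$$\begin{aligned}\mathbf z[n]&=\mathbf s[n]+\chi^{-1}\mathbf g[n]-\mathbf y[n],\\ \mathbf s[n+1]&=R(\mathbf L)\,\mathbf z[n],\\ \mathbf y[n+1]&=\mathbf y[n]+\mathbf z[n]-\mathbf s[n+1].\end{aligned} \tag{18}$$
The estimate at time $t$ is $\mathbf s[\lfloor t/k\rfloor]$. This is a size-independent linear algorithm. Its outer recursion is that of exact diffusion [16], and inner polynomial filtering is used as in [14]. The new element is the filter $R$.

**Proposition 3:** *Let $0<\alpha<1/2$ and $0<\gamma<1$. Under (As1)–(As2), for every $\mathbf P\in\mathcal P_\gamma$, algorithm (18) satisfies*
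$$\|\mathbf m_j(t)\|\le3\chi^2J^\alpha\theta_{\max}\,e^{-rt}\quad\text{for all }j,t,\qquad r=c\,\chi^{-4}(\alpha\gamma)^\nu,$$
*where $c>0$ is an absolute constant.*

*Proof:* Put $\mathbf e_j:=E[\mathbf s_j[n]]-\mathbf s_0$ and $\mathbf b_j:=E[\mathbf y_j[n]]-\chi^{-1}\mathbf K_j(\boldsymbol\theta_j-\mathbf s_0)$. A superscript $+$ denotes the next block. Because $\mathbf\Pi R(\mathbf L)=\mathbf\Pi$, we have $\mathbf\Pi\mathbf y[n]=\mathbf 0$. Hence $\mathbf\Pi\mathbf b=\mathbf 0$ by (1). With $\mathbf H:=\mathrm{bdiag}(\mathbf I-\mathbf K_j/\chi)$ and $\mathbf Z:=R(\mathbf L)-\mathbf\Pi$, taking expectations in (18) gives
$$\mathbf e^+=\mathbf\Pi\mathbf H\mathbf e+\mathbf Z(\mathbf H\mathbf e-\mathbf b),\qquad\mathbf b^+=(\mathbf I-\mathbf\Pi)\mathbf H\mathbf e-\mathbf Z(\mathbf H\mathbf e-\mathbf b).$$

Here $\|\mathbf H\|_q\le1-\sigma$ and $\|\mathbf\Pi\|_q\le1$. The bound $\|\mathbf Z\|_q\le\eta$ extends to $\mathbb R^p$-valued entries: apply it to their inner products with one standard Gaussian vector, and average the $q$-th powers. Thus $\mathcal V:=\|\mathbf e\|_q+(\sigma/4)\|\mathbf b\|_q$ obeys
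$$\mathcal V^+\le(1-\sigma/2)\|\mathbf e\|_q+2\eta\big(\|\mathbf e\|_q+\|\mathbf b\|_q\big)\le(1-\sigma/4)\mathcal V.$$
Initially $\mathcal V\le2\chi^2J^\alpha\theta_{\max}$, and $\|\mathbf e_j\|\le\mathcal V$ always. The claimed bound follows with rate $\sigma/(4k)$, which is at least $c\sigma^2(\alpha\gamma)^\nu$ by Lemma 2. □

### C. Comparison with D-LMS

For fixed $\alpha$ and $\chi$, Propositions 2 and 3 show that the optimal rate is $\Theta(\gamma^\nu)$ as $\gamma\to0$. For example, overshoot $J^{1/4}$ permits exactly the order $\gamma^{3/5}$. The exponent $\nu$ tends to $1$, that of plain averaging, as $\alpha\to0$. It tends to the accelerated value $1/2$ as $\alpha\to1/2$.

The constants stay bounded as $\alpha\to1/2$, which lets us compare D-LMS with the best algorithm of the same order of speed.

**Corollary 1:** *Let $\chi=1$, and let $\gamma$ be sufficiently small. The following statements hold on $\mathcal P_\gamma$.*

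*(a) Recursion (2) with $a=1/2$ and $\mu=\sqrt\gamma/6$ has rate $\sqrt\gamma/6$, but does not have overshoot exponent $1/2-2\gamma^{1/4}$.*

*(b) Algorithm (18) attains overshoot exponent $1/2-1/\log(1/\gamma)$ at rate $c\sqrt\gamma$, with $c>0$ absolute.*

*(c) For fixed $c_0>0$, any overshoot exponent of a size-independent linear algorithm with rate $c_0\sqrt\gamma$ is at least $1/2-O(1/\log(1/\gamma))$.*

*Proof:* (a) With $\kappa=2\mu=\sqrt\gamma/3$, recursion (2) gives
$$\sum_tf_t(\lambda)z^{-t}=\frac{\kappa z}{(z-1)(z-1+\kappa)+\lambda(z-1/2)}.$$
Thus $f_t(0)=1-(1-\kappa)^t$. For $\lambda\in[\gamma,1]$, the discriminant $(\kappa+\lambda)^2-2\lambda$ is negative, because $\kappa+\lambda\le\frac43\sqrt\lambda$. The two poles are then distinct, with modulus $\sqrt{1-\kappa-\lambda/2}\le e^{-\mu}$. This proves the rate.

At the point $\lambda_*$ of (8) there is a pole at $1+i\sqrt\kappa$, so $f_t(\lambda_*)$ is unbounded. But $\kappa\le|\lambda_*|\le2\kappa$ and $|\arg\lambda_*|\le3\sqrt\kappa$. For $\alpha=1/2-2\gamma^{1/4}$ we have $\phi\ge4\gamma^{1/4}\ge6\sqrt\kappa$, so $\lambda_*$ satisfies (11) when $\gamma$ is small. Lemma 1 rules out this exponent.

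(b), (c) From $\nu-1/2=\phi/(2\pi-2\phi)$ we obtain
$$(1/2-\alpha)/\pi\le\nu-1/2\le1/2-\alpha.$$
Part (b) follows from Proposition 3. For (c), an exponent $\alpha<1/2$ may be increased to $\max(\alpha,1/4)$. Proposition 2 then gives $c_0\sqrt\gamma\le4C\gamma^\nu$, so $(\nu-1/2)\log(1/\gamma)$ is bounded. For small $\gamma$ this forces $\alpha>1/4$ and proves the claim. □

## VI. CONCLUDING REMARKS

The local condition of [8] ensures convergence in the mean, but allows one sensor's error to grow by nearly $\sqrt J$ on the way. Among size-independent linear algorithms, an exponent near $1/2$ is unavoidable at rates of order $\sqrt\gamma$. Its distance from $1/2$ can be raised from $O(\gamma^{1/4})$, for the D-LMS tuning in Corollary 1, to order $1/\log(1/\gamma)$ and no further. Every fixed smaller exponent costs the power of $\gamma$ given by (6).

Two questions remain open. The matrices in Lemma 1 are dense and need not arise from a bridge set, while the sparse networks of Proposition 1 have no uniform gap. We have not shown that the trade-off persists on bounded-degree members of $\mathcal P_\gamma$ alone. Also, our overshoot lower bounds pass to the mean-square deviation, but Proposition 3 concerns the mean only. The mean-square performance of (18), particularly over noisy links, is not analyzed here.
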